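# A short proof of residual error bounds for general mixed quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two-sided error bound of Noor and Noor for general mixed quasivariational inequalities. The operator is strongly $g$-monotone and $g$-Lipschitz, $g$ is bi-Lipschitz, and the bifunction is skew-symmetric. For the implicit residual, on which their argument is based, we read both bounds from one quadratic inequality, for every step size and with no assumption on resolvents. Their statement names a different, explicit residual. For that residual, with test points ranging over the whole space and resolvents that are $\nu$-Lipschitz in the parameter, we deduce the lower bound for every $\nu$ and the upper bound for $\nu<1$. An example shows that the upper bound can fail for $\nu=1$.

## 1. Introduction

The theory of variational inequalities goes back to Stampacchia [13]. One of its practical tasks is to estimate the distance to an unknown solution by means of a residual. For strongly monotone Lipschitz problems, such estimates are due to Pang [11]; see also [4, Theorem 2.3.3] and the refinements in [6]. Related results cover mixed problems [12] and set-valued mixed quasivariational inequalities [5]. A recent treatment by a contraction argument, which restricts the step size, appears in [1]. The main theorem of Noor and Noor [10, Theorem 3.2] asserts that, for general mixed quasivariational inequalities, the error lies between two constant multiples of the norm of the residual.

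The usual proof, followed in [10], has two independent parts. The first adds two variational inequalities, discards the square of the residual, and obtains the upper bound. The second obtains the lower bound from a fixed-point reformulation and the nonexpansiveness of the resolvent, together with, in [10], a Lipschitz condition on its parameter. We show that the second part can be omitted, because the discarded square already gives the lower bound. The resulting proof uses one addition and the Cauchy–Schwarz inequality. The addition is the classical device of [4, 10, 11], and the inequality it produces is a form of firm nonexpansiveness. We claim neither as new.

The statement in [10] needs a correction. Its proof treats the residual as if it came from an implicit auxiliary problem, whereas its definition freezes the second argument of the bifunction. The distinction between these two constructions is familiar for equilibrium problems [9]. **With the frozen argument, the theorem as printed is false**, even for continuous skew-symmetric bifunctions. We therefore settle both readings. Theorem 3.1 proves the full two-sided estimate for the implicit residual. Theorem 3.2 transfers it to the explicit residual, where the upper bound requires the parameter constant $\nu$ to be less than $1$. Example 3.5, which we have not seen elsewhere, shows that this threshold cannot be improved. The regularized and D-merit functions of [10] are not considered here.

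## 2. Formulations and basic facts

Let $H$ be a real Hilbert space and let $K\subseteq H$. We are given $T,g:H\to H$ and $\varphi:H\times H\to\mathbb R\cup\{+\infty\}$. The general mixed quasivariational inequality asks for $\bar u\in H$ such that $\bar x=g(\bar u)$ lies in $K$, $\varphi(\bar x,\bar x)$ is finite, and

$$
\langle T\bar u,y-\bar x\rangle+\varphi(y,\bar x)-\varphi(\bar x,\bar x)\ge0,\qquad\forall y\in K. \tag{2.1}
$$

The choice $K=g(H)$ gives problem (2.1) of [10]. The choice $K=H$ gives the inclusion (2.2) of [10], with which that problem is identified there. The two agree when $g$ is onto.

**Definition 2.1.** Let $\alpha,\beta,\sigma,\delta>0$. Each inequality below is required for all $u,v\in H$.

(a) $T$ is *strongly $g$-monotone* if $\langle Tu-Tv,g(u)-g(v)\rangle\ge\alpha\|g(u)-g(v)\|^2$.

(b) $T$ is *$g$-Lipschitz* if $\|Tu-Tv\|\le\beta\|g(u)-g(v)\|$.

(c) $g$ is *bi-Lipschitz* if $\sigma\|u-v\|\le\|g(u)-g(v)\|\le\delta\|u-v\|$.

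(d) $\varphi$ is *skew-symmetric* if $\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v)$.

In [10], a map satisfying the left inequality in (c) is called strongly nonexpanding. Condition (d) is used in the proof of [10, Theorem 3.2], although it is missing from the statement.

**Definition 2.2.** Fix $\rho>0$ and $u\in H$. Suppose that $p\in K$, with $\varphi(p,p)$ finite, solves the auxiliary problem

$$
\langle\rho Tu+p-g(u),y-p\rangle+\rho\varphi(y,p)-\rho\varphi(p,p)\ge0,\qquad\forall y\in K. \tag{2.2}
$$

The *implicit residual* at $u$ is $r(u)=g(u)-p$.

Inequality (2.2) is the one invoked at step (3.7) of [10].

**Remark 2.3.** Problem (2.2) has exactly one solution if $K$ is nonempty, closed and convex, and $\varphi$ is finite, continuous, skew-symmetric and convex in its first argument on $K\times K$. This follows from a result in [2, 3]. Let $F:K\times K\to\mathbb R$ satisfy $F(a,a)=0$ and $F(a,y)+F(y,a)\le0$, and let it be upper semicontinuous in $a$ and convex and lower semicontinuous in $y$. Then, for each $z\in H$, exactly one $p\in K$ satisfies $F(p,y)+\langle p-z,y-p\rangle\ge0$ for all $y\in K$. One takes $F(a,y)=\rho\varphi(y,a)-\rho\varphi(a,a)$ and $z=g(u)-\rho Tu$. None of our proofs uses this remark.

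To define the second residual, let $K=H$ and let every $\varphi(\cdot,a)$ be proper, convex and lower semicontinuous. The resolvent $J_a=(I+\rho\,\partial\varphi(\cdot,a))^{-1}$ is then single-valued and defined on all of $H$ [8]. By the definition of the subdifferential, $q=J_az$ means that $\varphi(q,a)$ is finite and

$$
\langle q-z,y-q\rangle+\rho\varphi(y,a)-\rho\varphi(q,a)\ge0,\qquad\forall y\in H. \tag{2.3}
$$

The *explicit residual*, given by formula (3.2) of [10], is

$$
R(u)=g(u)-J_{g(u)}z,\qquad z=g(u)-\rho Tu. \tag{2.4}
$$

In this notation, (2.2) says that $p=J_pz$. The two residuals thus coincide when $\varphi$ does not depend on its second argument, but in general they differ.

The following condition is [10, Assumption 2.10]. We need it only for $R$.

**Assumption 2.4.** There is $\nu\ge0$ such that $\|J_az-J_bz\|\le\nu\|a-b\|$ for all $a,b,z\in H$.

## 3. Main results

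Throughout this section, $\rho>0$ is arbitrary and $L=1+\rho\beta$.

**Theorem 3.1.** *Let (a)–(d) of Definition 2.1 hold, and let $\bar u$ solve (2.1). If $u\in H$ and $p$ solves (2.2), then*

$$
\frac1{\delta L}\,\|r(u)\|\le\|u-\bar u\|\le\frac{L}{\rho\alpha\sigma}\,\|r(u)\|. \tag{3.1}
$$

*Proof.* Write $r=r(u)$, $d=g(u)-\bar x$ and $h=\rho(Tu-T\bar u)$, so that $p-\bar x=d-r$. Add (2.2) at $y=\bar x$ to $\rho$ times (2.1) at $y=p$. By (d), the terms in $\varphi$ are finite and have a nonpositive sum. Hence $\langle r-h,d-r\rangle\ge0$, and (a) and (b) give

$$
\|r\|^2+\rho\alpha\|d\|^2\le\|r\|^2+\langle h,d\rangle\le\langle r,d+h\rangle\le L\|r\|\,\|d\|. \tag{3.2}
$$

Each of the two terms on the left is therefore at most $L\|r\|\|d\|$. Thus $\|r\|\le L\|d\|$ and $\rho\alpha\|d\|\le L\|r\|$, and (c) yields (3.1). $\square$

The bounds for the explicit residual follow by the triangle inequality.

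**Theorem 3.2.** *Let $K=H$, and let every $\varphi(\cdot,a)$ be proper, convex and lower semicontinuous. Let (a)–(d) of Definition 2.1 and Assumption 2.4 hold, and let $\bar u$ solve (2.1). Then*

$$
\frac1{\delta(L+\nu)}\,\|R(u)\|\le\|u-\bar u\|,\qquad\forall u\in H. \tag{3.3}
$$

*If $\nu<1$, then also*

$$
\|u-\bar u\|\le\frac{L}{(1-\nu)\rho\alpha\sigma}\,\|R(u)\|,\qquad\forall u\in H. \tag{3.4}
$$

*Proof.* Put $x=g(u)$ and $z=x-\rho Tu$. The bifunction $(y,a)\mapsto\varphi(y,\bar x)$ satisfies (d) with equality. For this bifunction, $\bar u$ still solves (2.1), and $J_{\bar x}z$ solves (2.2) by (2.3). Theorem 3.1 therefore gives

$$
\|R(u)\|\le\|x-J_{\bar x}z\|+\nu\|x-\bar x\|\le\delta(L+\nu)\|u-\bar u\|.
$$

If $\nu<1$, the contraction $a\mapsto J_az$ of $H$ has a fixed point $p$. This point solves (2.2) for $\varphi$ itself, and

$$
\|R(u)\|\ge\|x-p\|-\|J_pz-J_xz\|\ge(1-\nu)\|r(u)\|.
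$$

Now (3.4) follows from (3.1). $\square$

The constant $\delta(1+\rho\beta+\nu)$ in (3.3) improves on the constant $\delta(2+\rho\beta+\nu)$ in [10]. We also obtain relative error bounds of the form stated in [10, Theorem 3.3].

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, let $\nu<1$ and $\bar u\ne0$. Then $R(0)\neq 0$ and, for all $u\in H$,*

$$
\frac1c\,\frac{\|R(u)\|}{\|R(0)\|}\le\frac{\|u-\bar u\|}{\|\bar u\|}\le c\,\frac{\|R(u)\|}{\|R(0)\|},\qquad c=\frac{\delta L(L+\nu)}{(1-\nu)\rho\alpha\sigma}. \tag{3.5}
$$

*Proof.* Inequality (3.4) at $u=0$ shows that $R(0)\ne0$. Divide each bound of Theorem 3.2 at $u$ by the opposite bound at $0$. $\square$

**Remark 3.4.** Two hypotheses of Theorem 3.2 are used in [10] without appearing in the statement there, and neither can be dropped.

(i) *Skew-symmetry.* Take $H=\mathbb R$, $T=g=I$ and $\varphi(y,x)=-xy$. Then $J_xz=z+\rho x$, so $\nu=\rho$ can be arbitrarily small. However, every point is a solution and $R\equiv0$, so (3.4) fails.

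(ii) *Testing on all of $H$.* Let $g$ be the right shift on $\ell^2$, let $e_1$ be the first unit vector, and take $Tu=g(u)+e_1$ and $\varphi=0$. Then $\bar u=0$ solves (2.1) with $K=g(H)$, but $R(0)=\rho e_1\ne0$, so (3.3) fails.

It remains to show that the condition $\nu<1$, which is absent from [10], is needed.

**Example 3.5.** Let $K=H=\mathbb R$ and $T=g=I$, so that $\alpha=\beta=\sigma=\delta=1$. Write $s_+=\max\{s,0\}$ and define

$$
\varphi(y,x)=xy+\max\{e^{x+y},e^{2x-1}\}+2x_+(x-1-y)_+ . \tag{3.6}
$$

This bifunction is finite, continuous, and convex in $y$. We show that it is skew-symmetric, that (2.1) is solvable, and that Assumption 2.4 holds with $\nu=\max\{1,\rho\}$. Nevertheless,

$$
R(x)=1,\qquad\forall x\ge\frac1{2\rho}. \tag{3.7}
$$

*Skew-symmetry.* Put $\Delta=\varphi(x,x)+\varphi(y,y)-\varphi(x,y)-\varphi(y,x)$. By symmetry, we may assume that $t=x-y\ge0$. If $t\le1$, then $\Delta=t^2+(e^x-e^y)^2\ge0$. If $t>1$, then $e^{x+y}<e^{2x-1}$, and so

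$$
\begin{aligned}
\Delta&=t^2-2x_+(t-1)+e^{2x}+e^{2y}-e^{x+y}-e^{2x-1}\\
&\ge-x_+^2+(1-2/e)\,e^{2x}\ge0 .
\end{aligned}
$$

The last step uses $1-2/e>1/4$ and $e^x\ge2x_+$.

*Solvability.* The subdifferential of $\varphi(\cdot,x)$ at $y$ is

$$
\begin{cases}
\{-|x|\}, & y<x-1,\\
[-|x|,\;x+e^{2x-1}], & y=x-1,\\
\{x+e^{x+y}\}, & y>x-1.
\end{cases} \tag{3.8}
$$

Thus (2.1) reduces to $2\bar u+e^{2\bar u}=0$, which has exactly one real root.

*Assumption 2.4.* Fix $z$, and let $j=j(x)$ be the unique root of $j+\rho(x+e^{x+j})=z$. Since $j<z+\rho|x|$, the three cases of (3.8) give

$$
J_xz=\min\bigl\{z+\rho|x|,\ \max\{x-1,\,j(x)\}\bigr\}.
$$

By implicit differentiation,

$$
|j'(x)|=\frac{\rho+\rho e^{x+j}}{1+\rho e^{x+j}}\le\max\{1,\rho\}.
$$

Maxima and minima preserve a common Lipschitz constant, so $x\mapsto J_xz$ is Lipschitz with constant $\max\{1,\rho\}$.

*The residual.* The equality $J_x(x-\rho x)=x-1$ holds exactly when $1/\rho-x$ lies in the interval in (3.8). This is the case for $x\ge1/(2\rho)$, which proves (3.7).

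Letting $x\to\infty$, we see that no constant $k$ satisfies $|x-\bar u|\le k|R(x)|$ for all $x$. For $0<\rho\le1$, this happens with $\nu=1$, and the step size even satisfies the condition $\rho<2\alpha/\beta^2$ of [10, Theorem 2.9]. Hence $\nu<1$ is exactly the range of $\nu$ in which the other hypotheses of Theorem 3.2 guarantee a global upper error bound in terms of $R$. For the implicit residual, Theorem 3.1 applies to this example for every $\rho>0$. For error bounds in the related setting of moving constraint sets, see [7].

## References

[1] M. Alshahrani, *A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems*, preprint, 2026, arXiv:2606.22869.

[2] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[3] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

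[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[5] S. A. Khan, J. Iqbal, and Y. Shehu, *Mixed quasi-variational inequalities involving error bounds*, J. Inequal. Appl. (2015), doi:10.1186/s13660-015-0945-4.

[6] P. D. Khanh and B. N. Minh, *Error bounds for strongly monotone and Lipschitz continuous variational inequalities*, Optim. Lett. **12** (2018), doi:10.1007/s11590-017-1185-y.

[7] R. Gupta and A. Mehra, *Gap functions and error bounds for quasi-variational inequalities*, J. Global Optim. **53** (2012), 737–748.

[8] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.

[9] L. D. Muu and X. T. Le, *On fixed point approach to equilibrium problem*, preprint, 2021, arXiv:2104.13283.

[10] M. A. Noor and K. I. Noor, *Error bounds for general mixed quasivariational inequalities*, Int. J. Math. Math. Sci. **2005** (2005), no. 7, 1085–1100.

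[11] J.-S. Pang, *A posteriori error bounds for the linearly-constrained variational inequality problem*, Math. Oper. Res. **12** (1987), 474–484.

[12] M. V. Solodov, *Merit functions and error bounds for generalized variational inequalities*, J. Math. Anal. Appl. **287** (2003), 405–414.

[13] G. Stampacchia, *Formes bilinéaires coercitives sur les ensembles convexes*, C. R. Acad. Sci. Paris **258** (1964), 4413–4416.
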